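# Covariance Matrix Adaptation with Cumulation on Convex Quadratic Functions: A Running Time Quadratic in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CMA-ES is an Evolution Strategy that adapts its step-size and its covariance matrix from two evolution paths, which are discounted sums of past steps. We prove that it minimizes every convex quadratic function of condition number $\kappa$ in dimension $n$ to precision $\varepsilon$ with $O(n^2\ln\kappa+n\ln(n/\varepsilon))$ function evaluations in expectation. The population size is any fixed $\lambda\ge2$. The learning rates have their usual orders $1/n$ and $1/n^2$, with small constant factors that depend neither on $n$ nor on the function. In the first term, $\kappa$ can be replaced by the ratio of the arithmetic to the geometric mean of the Hessian's eigenvalues, which gives nearly linear scaling on the cigar function. The results extend to smooth strongly convex functions.

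**Keywords:** CMA-ES, CSA, evolution path, evolution strategies, running time

## 1 Introduction

The Covariance Matrix Adaptation Evolution Strategy (CMA-ES) [10, 9] searches for the minimum of a function $f:\mathbb R^n\to\mathbb R$ using only comparisons of $f$-values. In each iteration it draws $\lambda$ children around a parent $X$,

$$X\mapsto X+\sigma\,\mathcal N(0,C),$$

and moves the parent to a weighted mean of the best ones. The steps are accumulated in two evolution paths. The length of the first path controls the step-size $\sigma$, which is called Cumulative Step-size Adaptation (CSA). The second path is used to update the covariance matrix $C$. In the experiments of Hansen and Ostermeier [10], the cost of solving an ill-conditioned quadratic function grows at most about quadratically with $n$, and about linearly on the cigar function.

Chotard, Auger and Hansen [3] proved that CSA increases the step-size geometrically on linear functions, and pointed out that this property is useful for convergence proofs on more general functions. Without cumulation and covariance adaptation, Touré, Auger and Hansen [16] then obtained linear convergence or divergence on scaling-invariant functions. For the same type of algorithm, with a small learning rate and a large damping, Gissler [5] proved convergence on quadratics and near nondegenerate local minima. For the CMA-ES, irreducibility of a normalized Markov chain is shown in [6]. The closest work to ours is Gissler's thesis [4]. It proves, under conditions on the parameters, that the CMA-ES converges linearly on ellipsoidal functions and learns the inverse Hessian. These results are asymptotic, and to our knowledge they give no running time in terms of $n$ and $\kappa$.

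Running times are known for the $(1+1)$-ES [11, 12, 1], but they grow polynomially with $\kappa$. Rates independent of $\kappa$ are known for two methods that estimate curvature from finite differences of $f$-values [14, 7]; in [14] the learning phase has length of order $n^2$.

In this paper we bound the running time of the non-elitist CMA-ES with both evolution paths. On a convex quadratic function with Hessian $H$, the expected number of evaluations is

$$O\Big(n^2\,\Psi(H)+n\ln\frac{n\kappa}{\varepsilon}\Big),\qquad \Psi(H):=\ln\frac{\operatorname{tr}(H)/n}{\det(H)^{1/n}}\in[0,\ln\kappa]. \tag{1}$$

On the cigar $\Psi(H)\le(\ln\kappa)/n$, so (1) accounts for both observed scalings. Every comparison-based algorithm with fixed $\lambda$ needs order $n\ln(1/\varepsilon)$ iterations [15]. Our learning rates are smaller than the default ones by a constant factor, which we do not try to optimize.

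The proof has three steps.

1. CSA prevents the step-size from staying too small. This is a version of the linear-function result of [3] that tolerates curvature and a changing covariance matrix.
2. As a consequence, the evolution path is short in the norm given by $H$.
3. A path that is short in this norm, but long in the norm given by $C^{-1}$, decreases $\Psi(HC)$. As $\Psi\ge0$, the paths must be short on average after about $n^2\Psi(H)$ iterations. CSA then decreases $\sigma$ geometrically, and by step 1 the parent converges with it.

The trace–determinant argument of step 3 is borrowed from the analysis of BFGS by Powell [13] and by Byrd and Nocedal [2]. The quantity $\operatorname{tr}(HC)$ is also used in [7].

Section 2 defines the algorithm. Sections 3 and 4 carry out the first two steps. Section 5 contains the third step and the main result, Theorem 1. Section 6 is a summary.

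**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $\|v\|_G^2=v^\top Gv$, and $\preceq$ is the order on symmetric matrices. We write $x^+=\max(x,0)$. The $i$-th smallest of $\lambda$ independent standard normal variables is $\mathcal N_{i:\lambda}$, and $\chi_n=\mathbb E\|\mathcal N(0,I)\|\in[\sqrt{n/2},\sqrt n]$. The $\sigma$-field generated by the samples of iterations $0,\dots,t-1$ is $\mathcal F_t$. We write $\mathbb E_t$ for the expectation given $\mathcal F_t$, and $|Y|_k=(\mathbb E_t|Y|^k)^{1/k}$ when $t$ is clear.

## 2 The $(\mu/\mu_w,\lambda)$-CMA-ES

Let $\lambda\ge2$, and let $w_1\ge\dots\ge w_\lambda\ge0$ be weights that sum to one and are not all equal. The choice $w_1=1$ gives $(1,\lambda)$ selection. Let $\mu_w=1/\sum_iw_i^2$. The algorithm starts from $X_0\in\mathbb R^n$, $\sigma_0>0$, $C_0=I$ and $p_0=p^c_0=0$.

At iteration $t$ the children are $X_t+\sigma_tC_t^{1/2}\xi_{t,i}$, where the $\xi_{t,i}\sim\mathcal N(0,I)$ are independent and $C_t^{1/2}$ is the symmetric square root. Let $\xi_{t,i:\lambda}$ be the step of the $i$-th best child, and let $\xi_t^\star=\sum_iw_i\xi_{t,i:\lambda}$. The update is

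$$
\begin{aligned}
X_{t+1}&=X_t+\sigma_tC_t^{1/2}\xi_t^\star,\\
p_{t+1}&=(1-c_\sigma)p_t+a_\sigma\xi^\star_t,\\
p^c_{t+1}&=(1-c)p^c_t+a\,C_t^{1/2}\xi^\star_t,\\
C_{t+1}&=\alpha C_t+c_1p^c_{t+1}(p^c_{t+1})^\top+c_\mu C_t^{1/2}\Big(\sum_iw_i\xi_{t,i:\lambda}\xi_{t,i:\lambda}^\top\Big)C_t^{1/2},\\
\sigma_{t+1}&=\sigma_te^{\tau_{t+1}},\qquad \tau_{t}=\frac{c_\sigma}{d_\sigma}\Big(\frac{\|p_{t}\|}{\chi_n}-1\Big),
\end{aligned}
$$

with $a_\sigma=\sqrt{c_\sigma(2-c_\sigma)\mu_w}$, $a=\sqrt{c(2-c)\mu_w}$ and $\alpha=1-c_1-c_\mu$. This is the algorithm of [10] when $c_\mu=0$, and that of [9] otherwise. The later additions described in [8], negative weights and the stall indicator $h_\sigma$, are not included.

We assume that $f$ is differentiable and that, for a symmetric positive definite matrix $H$ and a number $K\ge1$,

$$\tfrac12\|v\|_H^2\le f(x+v)-f(x)-\nabla f(x)\cdot v\le\tfrac K2\|v\|_H^2\qquad\text{for all }x,v. \tag{F}$$

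Every strictly convex quadratic function satisfies (F) with $K=1$. Every strongly convex function with Lipschitz gradient satisfies it for some $K$. We denote by $x^\star$ the minimizer of $f$ and by $\kappa$ the condition number of $H$. The algorithm only uses ranks, so all results also hold for strictly increasing transformations of $f$.

We fix a number $b\ge1$ and assume

$$cn\le\delta_0,\qquad \frac cb\le c_\sigma\le bc,\qquad \frac1b\le d_\sigma\le b,\qquad 0<c_1\le bc^2,\qquad 0\le c_\mu\le\delta_0c_1. \tag{P}$$

The letter $M$ denotes constants that depend only on $\lambda$, the weights, $K$ and $b$, and may change from line to line. We write $x\lesssim y$ for $x\le My$. The number $\delta_0>0$ is taken sufficiently small in terms of the same data. In particular, neither $M$ nor $\delta_0$ depends on $n$ or $H$. All moment orders $k$ below are integers between $2$ and $428$, so constants need not record them. We set

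$$\delta=cn,\qquad\theta=\delta^{1/5},\qquad r=\theta/c.$$

Then $cr=\theta$ and $1/r\le n/r=\theta^4$ are small. Also, $a^2$ and $a_\sigma^2$ are of order $c$, $1-\alpha\lesssim c^2$, and $\tau_t\ge-b^2c$.

**Preliminary results.** We express $f$ in the coordinates of the sampling distribution:

$$T_t=\operatorname{tr}(HC_t),\qquad A_t=\frac{C_t^{1/2}HC_t^{1/2}}{T_t},\qquad f_t(v)=\frac{f(X_t+\sigma_tC_t^{1/2}v)-f(X_t)}{\sigma_t^2T_t},\qquad g_t=\nabla f_t(0).$$

Then $\operatorname{tr}A_t=1$, the function $f_t$ is convex, and

$$g_t\cdot v\le f_t(v)\le g_t\cdot v+\tfrac K2v^\top A_tv. \tag{2}$$

Let $\gamma=-\sum_iw_i\mathbb E(\mathcal N_{i:\lambda})$. It is positive because the weights are nonincreasing and not all equal.

**Lemma 1.** *For every positive semidefinite matrix $G$ we have $\|\xi_t^\star\|_G^2\le\sum_i\|\xi_{t,i}\|_G^2$. For every $\mathcal F_t$-measurable vector $v$,*

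$$|v\cdot\xi^\star_t|_k\lesssim\|v\|,\qquad |f_t(\xi^\star_t)|_k\lesssim\|g_t\|+1,\qquad \mathbb E_tf_t(\xi_t^\star)\le-\gamma\|g_t\|+K\lambda/2.$$

*Proof.* The first claim follows from convexity and $w_i\le1$. With (2) it gives the two moment bounds. Let $j(1),\dots,j(\lambda)$ order the numbers $g_t\cdot\xi_{t,i}$ increasingly. By convexity, the rearrangement inequality and (2),

$$f_t(\xi^\star_t)\le\sum_iw_if_t(\xi_{t,i:\lambda})\le\sum_iw_if_t(\xi_{t,j(i)})\le\sum_iw_i\,g_t\cdot\xi_{t,j(i)}+\frac K2\sum_i\xi_{t,i}^\top A_t\xi_{t,i}.$$

Taking expectations gives the last claim. ∎

Let $q_t=C_{t-1}^{-1/2}p^c_t$. The covariance update reads

$$C_t=\alpha\,C_{t-1}^{1/2}(I+\Delta_t)C_{t-1}^{1/2},\qquad \Delta_t=\frac1\alpha\Big(c_1q_tq_t^\top+c_\mu\sum_iw_i\xi_{t-1,i:\lambda}\xi_{t-1,i:\lambda}^\top\Big).$$

With $\omega_t=\operatorname{tr}\Delta_t$ we get

$$\alpha C_{t-1}\preceq C_t\preceq\alpha(1+\omega_t)C_{t-1},\qquad \alpha T_{t-1}\le T_t\le\alpha(1+\omega_t)T_{t-1}. \tag{3}$$

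To cover $t=0$ we set $C_{-1}=I/\alpha$, $\Delta_0=0$ and $\sigma_{-1}=\sigma_0e^{-\tau_0}$. The next lemma bounds the change of coordinates between two iterations, whatever the condition number of $C_t$.

**Lemma 2.** *The matrix $R_t=\sqrt\alpha\,C_t^{-1/2}C_{t-1}^{1/2}$ satisfies $\|R_t\|\le1$, $\|R_t^{-1}-I\|\le\omega_t$ and $\|R_t-I\|\le\omega_t$.*

*Proof.* Let $P=C_{t-1}^{1/2}$ and $Y=(C_t/\alpha)^{1/2}$. Then $R_t=Y^{-1}P$ and $Y^2-P^2=P\Delta_tP\succeq0$, so $R_tR_t^\top\preceq I$. The matrix $E=R_t^{-1}-I=P^{-1}(Y-P)$ satisfies

$$PE+EY=P^{-1}(Y^2-P^2)=(\Delta_tR_t^\top)Y.$$

Use an orthonormal eigenbasis of $P$ for the rows and one of $Y$ for the columns, with eigenvalues $P_i$ and $Y_j$. Then $E_{ij}=(\Delta_tR_t^\top)_{ij}\,Y_j/(P_i+Y_j)$. So the Frobenius norm of $E$ is at most that of $\Delta_t$, which is at most $\omega_t$. Finally, $I-R_t=R_tE$. ∎

With this notation,

$$q_{t+1}=\rho R_tq_t+a\xi_t^\star,\qquad \rho=(1-c)/\sqrt\alpha\in[1-c,\,1-c/2]. \tag{4}$$

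We will sum such recursions with the following lemma.

**Lemma 3.** *Let $x_t,v_t\ge0$ and $0<\beta\le\beta_t\le1$ satisfy $x_{t+1}\le(1-\beta_t)x_t+\beta_tv_t$. Then, for $j=1,2$,*

$$\beta\sum_{t=0}^Nx_t^j\le x_0^j+\sum_{t=0}^{N-1}\beta_tv_t^j.$$

*Proof.* By convexity, $x_{t+1}^j-x_t^j+\beta_tx_t^j\le\beta_tv_t^j$. Sum over $t<N$. ∎

## 3 Stability of the step-size with cumulation

In this section we construct a process $\Phi_t$ that is large when the step-size is too small, and we bound its moments.

### 3.1 A priori bounds on the paths

Besides the two paths of the algorithm we need a third one, with the shorter memory $r$. Let $\bar X_0=X_0$ and $\bar X_{t+1}=\bar X_t+(X_t-\bar X_t)/r$. The vector $s_t=C_{t-1}^{-1/2}(X_t-\bar X_t)/\sigma_{t-1}$ satisfies

$$s_{t+1}=(1-\beta_t)R_ts_t+\xi_t^\star,\qquad 1-\beta_t=\Big(1-\frac1r\Big)\frac{e^{-\tau_t}}{\sqrt\alpha},\qquad \frac1{2r}\le\beta_t\le\frac1r+\tau_t^+. \tag{5}$$

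The lower bound on $\beta_t$ holds because $e^{-\tau_t}/\sqrt\alpha\le e^{Mc}$ and $c=\theta/r$.

Let $v_1,v_2,v_3$ be $\mathcal F_t$-measurable unit vectors parallel to $p_t$, $R_tq_t$ and $R_ts_t$. Let $Z_0=0$ and

$$Z_{t+1}=\sum_{i=1}^\lambda\Big(\frac{\|\xi_{t,i}\|^2}n+\xi_{t,i}^\top A_t\xi_{t,i}+\sum_{j=1}^3(v_j\cdot\xi_{t,i})^2\Big).$$

Given $\mathcal F_t$, the variable $Z_{t+1}/(5\lambda)$ is a convex combination of squares of standard normal variables. By Jensen's inequality,

$$|Z_{t+1}|_k\lesssim1,\qquad \mathbb E_te^{xZ_{t+1}}\le e^{10\lambda x}\quad\text{for }0\le x\le1/(20\lambda). \tag{6}$$

**Lemma 4.** *Let $Q_t=c(\|p_t\|^2+\|q_t\|^2)$. Then*

$$Q_{t+1}\le\Big(1-\frac c{2b}\Big)Q_t+McZ_{t+1},\qquad \frac{\|s_{t+1}\|^2}{r^2}\le\Big(1-\frac1{2r}\Big)\frac{\|s_t\|^2}{r^2}+\frac{2Z_{t+1}}r,$$

$$\omega_t\lesssim c\delta\big(\|q_t\|^2/n+Z_t\big)\le c(Q_t+Z_t). \tag{7}$$

*Proof.* Let $x$ be parallel to some $v_j$, with $\|x\|\le(1-\beta)y$ and $0<\beta\le1/n$. By Lemma 1,

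$$\|x+\xi^\star_t\|^2\le(1+\beta)\|x\|^2+\frac{(v_j\cdot\xi_t^\star)^2}\beta+\|\xi^\star_t\|^2\le(1-\beta)y^2+\frac{Z_{t+1}}\beta.$$

Apply this with $\beta=c/(2b)$ to the recursions for $p_t/a_\sigma$ and $q_t/a$, and with $\beta=1/(2r)$ to (5). Inequality (7) follows from $\alpha\omega_t\le c_1\|q_t\|^2+c_\mu nZ_t$ and (P). ∎

### 3.2 A drift condition

We measure how much $f$ could be decreased within a ball around the parent. The ball is shifted backwards along the path $p_t$. While the path is short, the ball hardly moves when the parent moves, so the progress of the parent reduces the possible decrease. When the path is long, the step-size grows.

Let $e_t=p_t/a_\sigma$, so that $e_{t+1}=(1-c_\sigma)e_t+\xi_t^\star$, and let

$$\pi(e)=\frac{e}{\sqrt{1+\|e\|^2/r^2}}.$$

Let $S_t$ be the closed ball with center $-\pi(e_t)$ and radius $2r$. It contains the ball of radius $r$ around $0$ and is contained in the ball of radius $3r$ around $0$. Define

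$$W_t=-\min_{v\in S_t}f_t(v),\qquad V_t=\frac{f(X_t)-\min_{v\in S_t}f(X_t+\sigma_{t-1}C_{t-1}^{1/2}v)}{\sigma_{t-1}^2T_{t-1}}.$$

Both are nonnegative. They are the same quantity, computed after and before the update of $\sigma$ and $C$.

**Lemma 5.** *Let $h_t$ be the gradient of $f_t$ at its minimizer over $S_t$. Then:*

*(i) $W_t\le3r\|g_t\|$ and $\|g_t\|\lesssim\sqrt{W_t}+W_t/r$.*

*(ii) $-f_t(v)\le W_t(1+\|v\|/r)$ for all $v$.*

*(iii) $\|h_t\|\le W_t/r$, and $\min_{S_t+\zeta}f_t\ge-W_t+h_t\cdot\zeta$ for all $\zeta\in\mathbb R^n$.*

*(iv) $W_t\le V_t\exp\big(-\frac{c_\sigma}{d_\sigma}\frac{\|p_t\|}{\chi_n}+3\omega_t+Mc\big)$.*

*Proof.* (i) The first bound follows from (2). Since $\|A_t\|\le1$, (2) also gives $W_t\ge x\|g_t\|-Kx^2/2$ for $0<x\le r$. Take $x=\min(r,\sqrt{W_t})$, or let $x\to0$ if $W_t=0$.

(ii) This is clear for $\|v\|\le r$. For $\|v\|>r$, convexity and $f_t(0)=0$ give $f_t(v)\ge(\|v\|/r)f_t(rv/\|v\|)$.

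(iii) Let $v^\star$ be the minimizer. For $v\in S_t$ we have $h_t\cdot(v-v^\star)\ge0$. Hence

$$f_t(v+\zeta)\ge-W_t+h_t\cdot(v+\zeta-v^\star)\ge-W_t+h_t\cdot\zeta.$$

Choosing $v=-\zeta$ shows that $h_t\cdot\zeta\le W_t$ whenever $\|\zeta\|\le r$.

(iv) We have $\sigma_tC_t^{1/2}=\sigma_{t-1}C_{t-1}^{1/2}\,e^{\tau_t}\sqrt\alpha R_t^{-1}$. By Lemma 2, $R_t^{-1}$ moves points of $S_t$ by at most $3r\omega_t$. So $R_t^{-1}S_t\subset S_t+3\omega_tS_t=(1+3\omega_t)S_t$. Therefore

$$e^{\tau_t}\sqrt\alpha R_t^{-1}S_t\subset xS_t,\qquad x=e^{\tau_t^++3\omega_t}\ge1.$$

By convexity, replacing $S_t$ by $xS_t$ multiplies the numerator of $V_t$ by at most $x$. With (3) we obtain $W_t\le V_t\,xe^{-2\tau_t}/\alpha$. It remains to note that $\tau_t^+-2\tau_t\le-\tau_t+c_\sigma/d_\sigma$. ∎

**Lemma 6.** *For all $t\ge0$,*

$$\big|1+V_{t+1}/r\big|_k\le(1+V_t/r)\,e^{3\omega_t-\gamma/(5r)}+M/r.$$

*Proof.* We have $\xi^\star_t+S_{t+1}=S_t+\zeta$ with $\zeta=\xi_t^\star-\pi(e_{t+1})+\pi(e_t)$. By Lemma 5(iii),

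$$V_{t+1}=f_t(\xi^\star_t)-\min_{S_t+\zeta}f_t\le W_t+f_t(\xi_t^\star)-h_t\cdot\zeta.$$

Let $e'=(1-c_\sigma)e_t$, let $J=I-\pi'(e')$, and let $\psi=\min(1,\|e_t\|/r)$. We use three properties of $\pi$.

- The Jacobian $\pi'(e)$ is symmetric, with eigenvalues among $(1+\|e\|^2/r^2)^{-1/2}$ and $(1+\|e\|^2/r^2)^{-3/2}$. Hence $\|J\|\le2\psi$.
- Differentiating once more gives $\|\pi''(e)[v,v]\|\le6\|v\|^2/r$.
- The vector $\pi(e')$ equals $\pi(e_t)$ times a factor in $[1-c_\sigma,1]$. Hence $\|\pi(e_t)-\pi(e')\|\le c_\sigma r$.

Taylor's formula at $e'$ now gives

$$\|\zeta-J\xi_t^\star\|\le c_\sigma r+3\|\xi^\star_t\|^2/r\lesssim\theta(1+Z_{t+1}).$$

Since $\|h_t\|\le W_t/r$, we obtain $0\le V_{t+1}\le W_t+D$ with

$$D=f_t(\xi^\star_t)-(Jh_t)\cdot\xi^\star_t+M\theta(1+Z_{t+1})W_t/r.$$

By Lemma 1, Lemma 5(i) and (6),

$$\mathbb E_tD\le\Big(-\frac\gamma3+M\psi+M\theta\Big)\frac{W_t}r+M,\qquad |D|_k\lesssim1+\sqrt{W_t}+\frac{W_t}r.$$

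The variable $x=D/(W_t+r)$ thus satisfies $x\ge-1$ and $|x|_k^2\lesssim1/(W_t+r)+1/r^2\lesssim1$. The binomial formula gives $\mathbb E_t(1+x)^k\le1+k\,\mathbb E_tx+M|x|_k^2$, and so $|1+x|_k\le1+\mathbb E_tx+M|x|_k^2$. We multiply by $1+W_t/r$ and use that $\theta$ and $1/r$ are small:

$$\big|1+V_{t+1}/r\big|_k\le1+\frac Mr+\frac{W_t}r\exp\Big(\frac{M\psi-\gamma/4}r\Big). \tag{8}$$

The term $M\psi/r$ is compensated by the increase of the step-size. Indeed,

$$\frac{c_\sigma}{d_\sigma}\frac{\|p_t\|}{\chi_n}\gtrsim\frac{c^{3/2}r\psi}{\sqrt n}=\frac{\psi}{r\sqrt\theta},$$

so for small $\delta_0$ the left-hand side is at least the term $M\psi/r$ in (8). By Lemma 5(iv) and $c=\theta/r$, the last term of (8) is then at most $(V_t/r)e^{3\omega_t-\gamma/(5r)}$. Since $1\le e^{-\gamma/(5r)}+M/r$, the lemma follows. ∎

We now absorb the factor $e^{3\omega_t}$. By Lemma 4, a sufficiently large constant $m\ge1$ satisfies

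$$3\omega_{t+1}+mQ_{t+1}\le mQ_t+McZ_{t+1}. \tag{9}$$

Define

$$U_t=(1+V_t/r)e^{3\omega_t+mQ_t},\qquad \Phi_t=U_t+\frac{\|s_t\|^2}{r^2}+Z_t,\qquad \ell_t^2=1+\frac{\|p_t\|^2+\|q_t\|^2}n.$$

Then $\Phi_t\ge1$, and

$$W_t\lesssim r\Phi_t,\quad \|s_t\|^2\le r^2\Phi_t,\quad \delta\ell_t^2\le\Phi_t,\quad \omega_t\lesssim c\Phi_t,\quad |\tau_t|\lesssim c\ell_t,\quad e^{|\tau_t|+\omega_t}\lesssim\Phi_t. \tag{10}$$

These follow from Lemma 5(iv), from (7), from $\delta\ell_t^2=\delta+Q_t$, and from $|\tau_t|\le M(c+\sqrt{cQ_t})\le1+Q_t$.

**Proposition 1.** *Let $\Lambda_N=\sum_{t=0}^N\Phi_t^{107}$.*

*(i) Every bounded stopping time $\nu\ge1$ satisfies $\mathbb E\Lambda_{\nu-1}\lesssim\mathbb E\nu+\Phi_0^{107}/c$.*

*(ii) There is a random variable $\Xi\ge0$ such that $\Lambda_N\le M(N+\Phi_0^{107}/c)+\Xi$ for all $N$, and $\mathbb P(\Xi>x)\lesssim\Phi_0^{214}/(c^3x)$ for all $x>0$.*

*Proof.* Let $k\in\{107,214\}$. Inequality (9), the Cauchy–Schwarz inequality, Lemma 6 of order $2k$ and (6) give

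$$|U_{t+1}|_k\le\Big(U_te^{-\gamma/(5r)}+\frac Mre^{mQ_t}\Big)e^{Mc}\le\Big(1-\frac\gamma{6r}\Big)U_t+\frac Mre^{mQ_t}.$$

Lemma 4, (6) and the convexity of the exponential give

$$|e^{mQ_{t+1}}|_k\le\Big(1-\frac c{2b}\Big)e^{mQ_t}+Mc,\qquad \Big|\frac{\|s_{t+1}\|^2}{r^2}\Big|_k\le\Big(1-\frac1{2r}\Big)\frac{\|s_t\|^2}{r^2}+\frac Mr.$$

We raise these three inequalities to the power $k$, using $((1-\beta)x+\beta y)^k\le(1-\beta)x^k+\beta y^k$. Choose a large constant $M_1$, then a large constant $M_2$, and set

$$L_t=M_1\big(rU_t^k+r(\|s_t\|/r)^{2k}+Z_t^k\big)+M_2e^{kmQ_t}/c.$$

This process satisfies

$$\Phi_t^k\le L_t\lesssim\Phi_t^k/c,\qquad \mathbb E_tL_{t+1}\le L_t-\Phi_t^k+M. \tag{11}$$

Optional stopping with $k=107$ proves (i).

With $k=214$, (11) gives $\mathbb EL_{t+1}\le(1-c/M)\mathbb EL_t+M$. Hence $\sup_t\mathbb E\Phi_t^{214}\lesssim\Phi_0^{214}/c$. Return to $k=107$. The increments of the martingale $\mathcal M_N=\sum_{t<N}(L_{t+1}-\mathbb E_tL_{t+1})$ then have variances bounded by some $v\lesssim\Phi_0^{214}/c^3$. Summing (11) gives

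$$\Lambda_N\le L_0+M(N+1)+\mathcal M_{N+1}.$$

Let $\Xi=\sup_N(\mathcal M_N-N)$. By Doob's inequality,

$$\mathbb P(\Xi>x)\le\sum_{j\ge0}\mathbb P\Big(\max_{N\le2^{j+1}x}\mathcal M_N>2^jx\Big)\le\frac{4v}x.$$

This proves (ii). ∎

## 4 Study of the curvature along the evolution path

From here until Theorem 1, all inequalities hold for every realization of the samples. Sums without limits run over $0\le t\le N$. We study

$$y_t=q_t^\top A_{t-1}q_t=\frac{\|p_t^c\|_H^2}{T_{t-1}}.$$

For a standard normal $q_t$ this quantity would have mean one. We show that selection makes it small. To do so we compare $X_t$ with a point $z_t$ that stays close to it and moves slowly. Let

$$G_t=\frac{T_t}rC_t^{-1},\qquad u_t=\sigma_t\sqrt{rT_t},\qquad z_t=\operatorname*{argmin}_z\Big(f(z)+\tfrac12\|z-\bar X_t\|_{G_t}^2\Big).$$

By (3) and (10), $u_t\lesssim\Phi_tu_{t-1}$.

**Lemma 7.** *For all $t\ge0$,*

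$$\|X_t-z_t\|_H+\|\bar X_t-z_t\|_{G_t}\lesssim u_t\Phi_t,\qquad \|z_{t+1}-z_t\|_H\lesssim c\,u_t\Big(\frac{\|s_t\|}{\theta r}+\Phi_{t+1}^3\Big).$$

*Proof.* By (3), (10) and $\sigma_{t-1}\lesssim\sigma_t$,

$$\|X_t-\bar X_t\|_{G_t}\lesssim u_t\|s_t\|/r\le u_t\sqrt{\Phi_t}. \tag{12}$$

Write $z_t=X_t+\sigma_tC_t^{1/2}v$, so that $\|X_t-z_t\|_{G_t}=u_t\|v\|/r$. Let $x=\|X_t-z_t\|_{H+G_t}/u_t$. The function minimized by $z_t$ is strongly convex with respect to $H+G_t$. With Lemma 5(ii) this gives

$$\tfrac12u_t^2x^2\le f(X_t)-f(z_t)+\tfrac12\|X_t-\bar X_t\|_{G_t}^2\le u_t^2\frac{W_t}r(1+x)+Mu_t^2\Phi_t.$$

So $x^2\lesssim\Phi_t(1+x)$, and $x\lesssim\Phi_t$. Together with (12) this proves the first claim.

Let $d=z_{t+1}-z_t$. We have $\nabla f(z_t)=G_t(\bar X_t-z_t)$ for all $t$. By (F),

$$\|d\|_H^2\le d\cdot\big(\nabla f(z_{t+1})-\nabla f(z_t)\big)=-\|d\|_{G_t}^2+d^\top G_t(\bar X_{t+1}-\bar X_t)+d^\top(G_{t+1}-G_t)(\bar X_{t+1}-z_{t+1}).$$

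By (3), $(1+\omega_{t+1})^{-1}G_t\preceq G_{t+1}\preceq(1+\omega_{t+1})G_t$. Diagonalizing the two forms simultaneously gives, for every vector $v$,

$$|d^\top(G_{t+1}-G_t)v|\le\omega_{t+1}\|d\|_{G_t}\|v\|_{G_{t+1}}.$$

Therefore $\|d\|_H^2\le B\|d\|_{G_t}-\|d\|^2_{G_t}\le B^2/4$, where

$$B=\frac1r\|X_t-\bar X_t\|_{G_t}+\omega_{t+1}\|\bar X_{t+1}-z_{t+1}\|_{G_{t+1}}\lesssim\frac{u_t\|s_t\|}{r^2}+c\,u_{t+1}\Phi_{t+1}^2.$$

The second claim follows from $1/r=c/\theta$ and $u_{t+1}\lesssim\Phi_{t+1}u_t$. ∎

**Proposition 2.** *For all $N$,*

$$\sum y_t\lesssim\frac{\Phi_0^4}c+\sqrt\theta\sum\ell_t^2\Phi_t^6.$$

*Proof.* Let $o_t=p^c_t/a-(X_t-z_t)/\sigma_{t-1}$. Since $p^c_{t+1}/a=(1-c)p^c_t/a+(X_{t+1}-X_t)/\sigma_t$, we have the identity

$$o_{t+1}=(1-c)o_t+\frac{z_{t+1}-z_t}{\sigma_t}+\big((1-c)e^{\tau_t}-1\big)\frac{X_t-z_t}{\sigma_t}.$$

By (10), $|(1-c)e^{\tau_t}-1|\le(c+|\tau_t|)e^{|\tau_t|}\lesssim c\ell_t\Phi_t$. Let $O_t=\|o_t\|_H/\sqrt{rT_{t-1}}$. Lemma 7 and (3) give $O_0\lesssim\Phi_0^2$ and

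$$O_{t+1}\le\Big(1-\frac c2\Big)O_t+Mc\Big(\frac{\|s_t\|}{\theta r}+\Phi_{t+1}^3+\ell_t\Phi_t^2\Big).$$

Moreover, $\|X_t-z_t\|_H/u_{t-1}\lesssim\Phi_t^2$ and $a^2r\lesssim\theta$, so $y_t\lesssim\theta(O_t^2+\Phi_t^4)$. Lemma 3 yields

$$\sum y_t\lesssim\frac{\Phi_0^4}c+\theta\sum\ell_t^2\Phi_t^6+\frac1\theta\sum\frac{\|s_t\|^2}{r^2}. \tag{13}$$

It remains to bound the last sum. By (4) and (5),

$$s_{t+1}-\frac{q_{t+1}}a=R_t\Big[(1-\beta_t)\Big(s_t-\frac{q_t}a\Big)+(1-\beta_t-\rho)\frac{q_t}a\Big].$$

We have $|1-\beta_t-\rho|\le\beta_t$, because $1-\beta_t\le\rho\le1$. As $s_0=q_0=0$, Lemma 3 gives

$$\sum\|s_t\|^2\lesssim\sum r\beta_t\|q_t\|^2/a^2.$$

By (5) and (10), $r\beta_t\lesssim1+\theta\ell_t\lesssim\theta^{-3/2}\Phi_t$. Also, $\|q_t\|^2/(ar)^2\le n\ell_t^2/(cr^2)=\theta^3\ell_t^2$. Hence $\sum\|s_t\|^2/r^2\lesssim\theta^{3/2}\sum\ell_t^2\Phi_t$, which we insert into (13). ∎

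## 5 Running time of the CMA-ES with cumulation

We first show that both paths are short on average, up to an initial cost proportional to $\Psi(H)/c_1$.

**Proposition 3.** *Let $\eta=\delta_0^{1/100}$. For all $N$,*

$$\sum\frac{\|q_t\|^2}n\lesssim\eta^2\Lambda_N+\frac{\Psi(H)}{c_1}+\frac{\Phi_0^4}c,\qquad \sum\frac{\|p_t\|}{\sqrt n}\lesssim\eta\Lambda_N+\frac1\eta\Big(\frac{\Psi(H)}{c_1}+\frac{\Phi_0^4}c\Big).$$

*Proof.* Let $\Gamma=\sum\|q_t\|^2/n$ and $\Psi_t=\ln(T_t/n)-\frac1n\ln\det(HC_t)$. Then $\Psi_0=\Psi(H)$, and $\Psi_t\ge0$ by the inequality of arithmetic and geometric means. The factor $\alpha$ cancels in the increment:

$$\Psi_t-\Psi_{t-1}=\ln\big(1+\operatorname{tr}(A_{t-1}\Delta_t)\big)-\tfrac1n\ln\det(I+\Delta_t).$$

We have $\operatorname{tr}(A_{t-1}\Delta_t)\le2c_1(y_t+\delta_0Z_t)$ and $\det(I+\Delta_t)\ge1+c_1\|q_t\|^2$. Using $x-x^2\le\ln(1+x)\le x$ for $x\ge0$, and $c_1\|q_t\|^2\lesssim c\Phi_t$, we obtain

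$$\frac{\Psi_t-\Psi_{t-1}}{c_1}\le-\frac{\|q_t\|^2}n+2y_t+2\delta_0\Phi_t+Mc\,\ell_t^2\Phi_t.$$

We sum over $1\le t\le N$. Since $\Psi_N\ge0$ and $c\le\sqrt\theta$, Proposition 2 gives

$$\Gamma\lesssim\frac{\Psi(H)}{c_1}+\frac{\Phi_0^4}c+\delta_0\Lambda_N+\sqrt\theta\sum\ell_t^2\Phi_t^6. \tag{14}$$

Next we compare the two paths. By (4),

$$e_{t+1}-\frac{q_{t+1}}a=(1-c_\sigma)\Big(e_t-\frac{q_t}a\Big)+\big((1-c_\sigma)I-\rho R_t\big)\frac{q_t}a.$$

By Lemma 2, the last matrix has norm at most $Mc+\omega_t\lesssim c_\sigma\Phi_t$. Lemma 3 gives

$$\sum\|p_t\|^j\lesssim\sum\Phi_t^j\|q_t\|^j,\qquad j=1,2. \tag{15}$$

To bound the last sum in (14), let $\Theta=\delta^{-1/100}$. When $\Phi_t>\Theta$, (10) gives $\ell_t^2\Phi_t^6\le\Phi_t^7/\delta\le\Phi_t^{107}$. We split the sums according to whether $\Phi_t\le\Theta$, and use (15):

$$\sum\ell_t^2\lesssim\Lambda_N+\Theta^2\Gamma,\qquad \sum\ell_t^2\Phi_t^6\le\Lambda_N+\Theta^6\sum\ell_t^2\lesssim\Theta^8(\Lambda_N+\Gamma).$$

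Now $\sqrt\theta\,\Theta^8=\delta^{1/50}\le\eta^2$. For small $\delta_0$, the multiple of $\Gamma$ on the right of (14) can therefore be moved to the left. This proves the first claim.

By (15) and the Cauchy–Schwarz inequality, $\sum\|p_t\|/\sqrt n\lesssim\sqrt{\Lambda_N\Gamma}\le\eta\Lambda_N+\Gamma/\eta$. This proves the second claim. ∎

Propositions 1 and 3 combine into the main result.

**Theorem 1.** *Fix $\lambda\ge2$, the weights, $K$ and $b$. There are constants $\delta_0>0$ and $M_0$, depending only on these data, such that the following holds in every dimension $n$, for every $f$ satisfying (F) and all parameters satisfying (P).*

*(i) Let $\|X_0-x^\star\|\le b\sigma_0\sqrt n$ and $0<\varepsilon<1$. The first iteration $\nu_\varepsilon$ at which $\|X_t-x^\star\|\le\varepsilon\sigma_0$ satisfies*

$$\mathbb E\,\nu_\varepsilon\le M_0\Big(\frac{\Psi(H)}{c_1}+\frac1c\ln\frac{\kappa}{c\,\varepsilon}\Big).$$

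*(ii) For every $X_0$ and every $\sigma_0>0$, almost surely,*

$$-\frac{2c_\sigma}{d_\sigma}\le\liminf_{t\to\infty}\frac1t\ln\|X_t-x^\star\|\le\limsup_{t\to\infty}\frac1t\ln\|X_t-x^\star\|\le-\frac{c_\sigma}{2d_\sigma}. \tag{16}$$

*Proof.* Let $\Omega_N=\sum\omega_t$. The step-size update, (7) and Proposition 3 give

$$\ln\frac{\sigma_N}{\sigma_0}+\Omega_N\le-\frac{c_\sigma}{d_\sigma}N+Mc\eta\Lambda_N+\frac M\eta\Big(\frac{c\,\Psi(H)}{c_1}+\Phi_0^4\Big).$$

We transfer this bound to the parent. We have $\nabla f(X_N)=\sigma_NT_NC_N^{-1/2}g_N$. By (3), $T_N\le\alpha^Ne^{\Omega_N}\operatorname{tr}H$ and $\alpha^NI\preceq C_N\preceq e^{\Omega_N}I$. By Lemma 5(i) and (10), $\|g_N\|\lesssim r\Phi_N$. By (F), $\|X_N-x^\star\|\le\|H^{-1}\|\,\|\nabla f(X_N)\|$. Hence

$$\mathcal E_N:=\max\big(\|X_N-x^\star\|,\ \sigma_N\|C_N^{1/2}\|\big)\lesssim n\kappa r\,\Phi_N\,\sigma_Ne^{\Omega_N}.$$

Here $nr\le c^{-2}$ and $\ln\Phi_N\le\ln\Lambda_N\le\ln(1/(c\eta))+c\eta\Lambda_N$. So, for all $N$,

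$$\ln\frac{\mathcal E_N}{\sigma_0}\le-\frac{c_\sigma}{d_\sigma}N+M_3c\eta\Lambda_N+\frac M\eta\Big(\frac{c\,\Psi(H)}{c_1}+\ln\frac\kappa c+\Phi_0^4\Big) \tag{17}$$

for a constant $M_3$. Let $M_4$ bound the constants in Proposition 1. Neither $M_3$ nor $M_4$ depends on $\delta_0$. We now fix $\delta_0$ so small that $M_3M_4\eta\le1/(2b^2)$. Then $M_3M_4c\eta\le c_\sigma/(2d_\sigma)$.

(i) The assumption on $X_0$ and (F) give

$$V_0\le\frac{f(X_0)-f(x^\star)}{\sigma_0^2\operatorname{tr}H}\le\frac{Kb^2n}2\lesssim r,$$

so $\Phi_0=1+V_0/r\lesssim1$. We may assume $\nu_\varepsilon\ge1$. Let $\nu=\min(\nu_\varepsilon,j)$ for an integer $j\ge1$. At $N=\nu-1$, the left-hand side of (17) exceeds $\ln\varepsilon$. Taking expectations and using Proposition 1(i),

$$\frac{c_\sigma}{2d_\sigma}\mathbb E\nu\le\ln\frac1\varepsilon+\frac M\eta\Big(\frac{c\,\Psi(H)}{c_1}+\ln\frac\kappa c\Big).$$

Letting $j\to\infty$ proves (i).

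(ii) The upper bound follows from (17) and Proposition 1(ii). For the lower bound, (3) gives

$$\|X_{t+1}-x^\star\|\ge\sigma_t\alpha^{t/2}\|\xi^\star_t-v\|$$

for an $\mathcal F_t$-measurable vector $v$. The vector $\xi_t^\star$ is one of $\lambda!$ weighted sums of the $\xi_{t,i}$, each distributed as $\mathcal N(0,I/\mu_w)$ independently of $\mathcal F_t$. So $\mathbb P(\|\xi_t^\star-v\|\le t^{-2})\lesssim t^{-2}$, and this event occurs only finitely often by the Borel–Cantelli lemma. We conclude with $\sigma_t\ge\sigma_0e^{-tc_\sigma/d_\sigma}$ and $\sqrt\alpha\ge e^{-c_\sigma/d_\sigma}$. ∎

The condition on $X_0$ in (i) corresponds to the usual advice that the optimum should lie within a few $\sigma_0$ of $X_0$ in each coordinate [8]. Overestimating $\sigma_0$ only affects the logarithm.

In our normalization, the default parameters of [10] in dimension $n'$ are

$$c=c_\sigma=\frac4{n'+4},\qquad c_1=\frac2{(n'+\sqrt2)^2},\qquad c_\mu=0,\qquad d_\sigma=1+c_\sigma. \tag{18}$$

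**Corollary 1.** *Fix $\lambda\ge2$ and the weights. There is a constant $j$ with the following property. Run the CMA-ES in dimension $n$ with the parameters (18) for $n'=jn$, and with $\|X_0-x^\star\|\le3\sigma_0\sqrt n$. On every strictly convex quadratic function, the expected number of evaluations until $\|X_t-x^\star\|\le\varepsilon\sigma_0$ is bounded by (1). In particular it is*

$$O\big(n^2\ln\kappa+n\ln(n/\varepsilon)\big).$$

*On a cigar function, whose Hessian has eigenvalues $1,\kappa,\dots,\kappa$, it is $O(n\ln(n\kappa/\varepsilon))$. The implied constants depend only on $\lambda$ and the weights.*

*Proof.* Take $K=1$, $b=3$ and $j=\lceil4/\delta_0\rceil$. Then (P) holds, $1/c=O(n)$ and $1/c_1=O(n^2)$. Each iteration uses $\lambda$ evaluations, so Theorem 1(i) gives (1). On the cigar, $\Psi(H)\le\ln\kappa-\frac{n-1}n\ln\kappa=(\ln\kappa)/n$. ∎

For non-quadratic functions, $\delta_0$ depends on $K$. Near a nondegenerate minimum this dependence disappears.

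**Corollary 2.** *Assume (P) with the constant $\delta_0$ obtained for $K=3$. Let $F$ be a measurable function that is twice continuously differentiable near $x^\star$, with $\nabla F(x^\star)=0$ and $\nabla^2F(x^\star)$ positive definite. Run the CMA-ES on $F$ with $\|X_0-x^\star\|\le b\sigma_0\sqrt n$. Then (16) holds with a probability that tends to one as $\sigma_0\to0$.*

*Proof.* Let $F_2$ be the second-order Taylor polynomial of $F$ at $x^\star$. Let $\phi$ be a smooth compactly supported function equal to one on the unit ball, and let

$$f(x)=F_2(x)+\phi\big((x-x^\star)/\varrho\big)\big(F(x)-F_2(x)\big).$$

The Hessian of the second term tends to zero uniformly as $\varrho\to0$. For small $\varrho$, the function $f$ therefore satisfies (F) with $H=\frac12\nabla^2F(x^\star)$ and $K=3$.

For the run on $f$ we have $\Phi_0\lesssim1$. By (17) and Proposition 1(ii), $\mathcal E_t\le\sigma_0Ye^{-tc_\sigma/(2d_\sigma)}$ for all $t$, where $Y$ is bounded in probability uniformly in $X_0$ and $\sigma_0$. So all children of all iterations lie within distance

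$$\sigma_0Y\sup_{t,i}e^{-tc_\sigma/(2d_\sigma)}(1+\|\xi_{t,i}\|)$$

of $x^\star$, and the supremum is almost surely finite. With a probability tending to one, this distance is less than $\varrho$. On that event the runs on $f$ and on $F$ coincide, and Theorem 1(ii) applies. ∎

## 6 Summary

We analyzed the CMA-ES with cumulation in both the step-size and the covariance update. With learning rates of the usual orders in $n$, it solves every strictly convex quadratic problem in $O(n^2\Psi(H)+n\ln(n\kappa/\varepsilon))$ expected evaluations. The conditioning of the problem causes only an additive cost, at most of order $n^2\ln\kappa$. The almost sure convergence rate is of order $1/n$ for every Hessian, which is the best possible order for a fixed population size. This holds already for $\lambda=2$, where CSA needs cumulation to increase the step-size on linear functions [3]. The same bounds hold on all functions satisfying (F), with constants depending on $K$.

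The analysis has four limitations.

- The constant $\delta_0$ produced by the proof is very small, so the default setting $n'=n$ in (18) is not covered.
- The population size is fixed, whereas the default one grows like $\ln n$.
- The rank-$\mu$ update is treated as a perturbation. The gain we prove comes from the rank-one update with cumulation.
- We bound the running time directly, and do not prove that $C_t$ becomes close to a multiple of $H^{-1}$.
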